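\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The sample size needed to determine the dimension of the non-Gaussian subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ observations from a $p$-variate non-Gaussian component model with unknown mean and covariance and with $q\le k$ possibly dependent signal components. We assume a moment bound for quadratic forms, and that the signal eigenvalues of the fourth order blind identification (FOBI) matrix differ from the Gaussian value by amounts in a known interval $[a,b]$. When $n$ and $k$ grow as powers of $p$, the dimension $q$ can be found exactly if $n$ exceeds $pk$ by a power of $p$. If $n$ falls short of $pk$ by a power of $p$, not even a worst-case error $o(k)$ is possible. In this range the limiting minimax risk is an explicit step function of the exponents, which we determine away from its jumps and attain in $O(np^2)$ operations. The data are informative about $q$ once $n$ exceeds $p^2/k$ by a power of $p$, even where the subspace cannot be estimated better than by guessing. For $b$ below an absolute constant, the same step function bounds the root mean squared error of all low-degree polynomial estimates from below for $n\le p^{2-\epsilon}$.
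\end{abstract}

\begin{IEEEkeywords}
Fourth order blind identification (FOBI), high-dimensional data, minimax risk, non-Gaussian component analysis, order determination.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

We work in the model of non-Gaussian component analysis (NGCA) \cite{Blanchard}. The observations $x_1,\dots,x_n$ are independent copies of
\[
x=Az+\mu ,
\]
where the nonsingular $A\in\mathbb{R}^{p\times p}$ and $\mu\in\mathbb{R}^p$ are unknown, $\E z=0$ and $\Cov(z)=I_p$. The vector $z=(z_1',z_2')'$ consists of a signal $z_1\in\mathbb{R}^q$ and an independent Gaussian noise $z_2\in\mathbb{R}^{p-q}$. The components of $z_1$ may depend on each other. The FOBI method \cite{Cardoso89} uses the eigenvalues $d_1,\dots,d_p$ of
\[
R=\E\left[\|x^{st}\|^2\,x^{st}(x^{st})'\right],\qquad x^{st}=\Cov(x)^{-1/2}(x-\E x).
\]
Each noise component contributes an eigenvalue $p+2$. Nordhausen, Oja, Tyler and Virta \cite{NOTV} turned this fact into tests and a consistent estimate of $q$ for fixed $p$. Since the purpose of NGCA is to reduce data with many variables, one would like to know how many observations \emph{any} method needs to find $q$ when $p$ and $q$ are large, and what can be said about $q$ with fewer.

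Fix constants $0<a<b$ and a sequence $L=L_p\to\infty$ with $L=p^{o(1)}$, for example $L=\log p$. Let $\cM_k$ be the set of NGCA distributions with $q\le k$ that satisfy the following.
\begin{itemize}
\item[(A1)] There are $q$ eigenvalues of $R$ with $a\le |d_i-(p+2)|\le b$.
\item[(A2)] $\E(z'Mz-\tr M)^4\le L^4\|M\|_F^4$ for all $M\in\mathbb{R}^{p\times p}$.
\end{itemize}
Assumption (A1) is a quantitative form of the hypothesis $H_{0,q}$ of \cite{NOTV}, and it makes $q$ identifiable. Assumption (A2) involves moments up to order eight. It holds with a bounded $L$ for independent components with bounded eighth moments \cite[Lemma B.26]{BaiSilverstein}. All limits are taken as $p\to\infty$ with
\begin{equation}\label{eq:regime}
n=p^{\gamma+o(1)},\qquad k=p^{\beta+o(1)}\le p,\qquad \gamma>0,\quad 0<\beta\le 1 .
\end{equation}
Procedures may depend on $a,b,k,\beta$ and $\gamma$.

Our main result is that the threshold for finding $q$ in $\cM_k$ is $n=pk$. If $\gamma>1+\beta$, an estimate equals $q$ with probability tending to one. If $\gamma<1+\beta$, the worst-case error of every estimate is of order $k$. If moreover $\beta/(2-\gamma)$ is not an integer, then
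\begin{equation}\label{eq:main}
\inf_{\hat q}\ \sup_{\cM_k}\ \frac{\E|\hat q-q|}{k}\ \longrightarrow\ \frac{1}{1+\cosh\left(\ell\log\frac{b+a}{b-a}\right)},\qquad
\ell=\left\lfloor\frac{\beta}{2-\gamma}\right\rfloor .
\end{equation}
For example, let $k=p/2$, $b=2a$ and $n=p^{1.7}$. Then $q$ can be estimated to within $7$ percent of $k$, although in the worst case no estimate of the signal subspace is better than a random guess.

Further tests for $q$ with fixed $p$ are given in \cite{NOT,Radojicic,Jin}. Work on growing $p$ has concentrated on recovering the signal; see for example \cite{Diederichs,TanVershynin}. The closest results are those of Mao and Wein \cite{MaoWein} for one non-Gaussian direction and of Auddy and Yuan \cite{AuddyYuan} for independent components. With bounded nonzero kurtoses, about $p^2$ observations suffice for their efficient methods and are needed by low-degree polynomials. Without computational constraints, order $p$ observations suffice to estimate independent components \cite{AuddyYuan}. These results do not cover a growing number of dependent signals, and hardness of recovery does not settle how well the signals can be counted. For planted communities, counting was found to be no easier than finding \cite{Rush}. Here it is easier.

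Several of our tools are known. Pairing polynomial approximation with moment-matching priors goes back to \cite{LNS,CaiLow}, and Wu and Yang \cite{WuYang} used Chebyshev polynomials in this way to estimate a support size. Unbiased estimates of traces of powers of a covariance matrix are due to \cite{LNW,KongValiant}. Moment matching also gives lower bounds for the spectrum of a quantum state \cite{Fanizza}. Two further arguments are needed in NGCA. For the upper bound we construct a low-variance replacement for the FOBI weight $\|x^{st}\|^2$ that loses no signal direction. For the lower bound we show that the latent variable that couples the signals remains almost unobserved until $n$ reaches $pk$.

Section~\ref{sec:statistic} introduces the statistics. Sections~\ref{sec:exact} and~\ref{sec:below} treat sample sizes above and below $pk$, and Section~\ref{sec:poly} treats polynomial estimates. The limitations of the results are discussed in Section~\ref{sec:final}. All proofs are in the Appendix.

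For matrices, $\|\cdot\|$ is the operator norm, $\ip{M}{N}=\tr(M'N)$ and $\|M\|_F^2=\ip{M}{M}$. Projections are always orthogonal. We write $u\lesssim v$ if $u\le p^{o(1)}v$, uniformly over the model. Inequalities are asserted for all sufficiently large $p$.

\section{Test statistic for the dimension}\label{sec:statistic}

For a random vector $y$ and a weight matrix $M$, the cumulant matrix \cite{JADE} is
\[
\cK_y(M)_{ij}=\sum_{r,s}\operatorname{cum}(y_i,y_j,y_r,y_s)M_{rs}.
\]
FOBI corresponds to the weight $I_p$, since $K:=\cK_z(I_p)$ has the eigenvalues $d_i-(p+2)$.

We use the first $2n_0$ observations, $n_0=\lfloor n/4\rfloor$, only to compute
\[
\widehat S=\frac1{2n_0}\sum_{i=1}^{n_0}(x_{2i-1}-x_{2i})(x_{2i-1}-x_{2i})'.
\]
(If $\widehat S$ is singular, all statistics are set to zero.) The other observations are transformed to $y=\widehat S^{-1/2}x$ and arranged in disjoint quadruples. From a quadruple $y^{(1)},\dots,y^{(4)}$ form $v=(y^{(1)}-y^{(2)})/\sqrt2$, $w=(y^{(3)}-y^{(4)})/\sqrt2$ and
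\[
Y(M)=\ip{D_1}{M}D_1-\ip{D_2}{M}D_2,\qquad D_1=vv'-ww',\quad D_2=vw'+wv'.
\]
Given $\widehat S$, this is an unbiased estimate of $\cK_y(M)$.

Let $C_\ell$ be the Chebyshev polynomial of degree $\ell\ge0$, and put
\[
c_\ell=C_\ell\left(\frac{b^2+a^2}{b^2-a^2}\right)=\cosh\left(\ell\log\frac{b+a}{b-a}\right),\qquad
\rho_\ell=\frac{c_\ell-1}{c_\ell+1}=\tanh^2\left(\ell\artanh\frac ab\right).
\]
The polynomial
\[
f_\ell(t)=c_\ell-C_\ell\left(\frac{b^2+a^2-2t^2}{b^2-a^2}\right)=\sum_{j=1}^{\ell}f_{\ell,j}\,t^{2j}
\]
vanishes at zero and is within $1$ of $c_\ell$ for $a\le|t|\le b$. Under (A1), therefore,
\begin{equation}\label{eq:sandwich}
(c_\ell-1)q\le \tr f_\ell(K)\le (c_\ell+1)q .
\end{equation}
Divide the quadruples into $2\ell$ groups of equal size, discarding any remainder, and let $\widehat K_j$ be the average of $Y(I_p)$ in group $j$. Our test statistic is
\[
T_\ell=\sum_{j=1}^{\ell}f_{\ell,j}\,\tr\big(\widehat K_1\widehat K_2\cdots\widehat K_{2j}\big),\qquad T_0=0.
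\]
It is affine invariant, and for $n\ge p$ it takes $O(np^2)$ operations to compute.

\begin{theorem}\label{th:statistic}
Assume \eqref{eq:regime} with $\gamma<2$, and let $\ell(2-\gamma)<\beta$. Then, uniformly over $\cM_p$,
\[
T_\ell=\tr f_\ell(K)+o_P(k+q).
\]
\end{theorem}

\section{Exact determination of the dimension}\label{sec:exact}

\begin{theorem}\label{th:exact}
Assume \eqref{eq:regime} with $\gamma>1+\beta$. There is an estimate $\hat q$ such that
\[
\inf_{\cM_k}\Prob(\hat q=q)\to1 .
\]
The upper bound $b$ in (A1) is not needed here.
\end{theorem}

The construction rests on the following observation. For a given weight $M$, the matrix $\cK_y(M)$ can be estimated in operator norm with an error of about $\|M\|_F\sqrt{p/n}$. The FOBI weight has $\|I_p\|_F^2=p$, which leads to $n=p^2$. The projection on the signal subspace gives the same cumulant matrix and has squared norm at most $k$, which leads to $n=pk$. This projection is unknown, however. Inserting an estimate is not enough, because small errors in $k$ directions can add up and cancel an eigenvalue. We instead build a random weight whose \emph{expectation} acts almost exactly as the identity on the part of the signal found so far. A search then supplies the weight for most of the remaining part. Each round divides the number of missing directions by a power of $p$.

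\section{Optimal tests and estimates below the threshold}\label{sec:below}

For $0\le\rho<1$, consider testing within $\cM_p$ the hypothesis
\[
H_0:\ q\le\rho k\qquad\text{against}\qquad H_1:\ q\ge k .
\]
The \emph{error} of a test is the sum of its maximal type I and type II error probabilities.

\begin{theorem}\label{th:minimax}
Assume \eqref{eq:regime} with $\gamma<1+\beta$, and let $\ell=\lfloor\beta/(2-\gamma)\rfloor$.\\
(i) If $\rho>\rho_\ell$ and $\limsup k/p<1$, every test of $H_0$ against $H_1$ has error at least $1-o(1)$.\\
(ii) Every estimate $\hat q$ satisfies
\[
\sup_{\cM_k}\frac{\E|\hat q-q|}{k}\ge\frac1{c_\ell+1}-o(1).
\]
(iii) If $\beta/(2-\gamma)$ is not an integer, both bounds are sharp. For $\rho<\rho_\ell$, the test that rejects when $T_\ell>(c_\ell+1)(\rho+\rho_\ell)k/2$ has error $o(1)$. The estimate $(T_\ell+k)/(c_\ell+1)$, truncated to $[0,k]$, attains the bound in (ii).
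\end{theorem}

Parts (ii) and (iii) give \eqref{eq:main}. The lower bounds apply to all procedures, whatever features of the data they use and whatever they cost. In this range nothing is gained, in the minimax sense, by going beyond FOBI matrices. The risk drops each time $n$ passes one of the values $p^2/k^{1/\ell}$ that lie below $pk$. Table~\ref{tab} shows the first steps when $k$ is proportional to $p$.

\begin{table}[ht]
\centering
\caption{Testing boundary and limiting minimax risk for $\beta=1$ and $b=2a$.}
\label{tab}
\begin{tabular}{lccccc}
\hline
range of $\gamma$ & $(0,1)$ & $(1,3/2)$ & $(3/2,5/3)$ & $(5/3,7/4)$ & $(7/4,9/5)$\\
\hline
$\ell$ & 0 & 1 & 2 & 3 & 4\\
$\rho_\ell$ & 0 & 0.250 & 0.640 & 0.862 & 0.952\\
$1/(c_\ell+1)$ & 0.500 & 0.375 & 0.180 & 0.069 & 0.024\\
\hline
\end{tabular}
\end{table}

The information on $q$ in this range does not come from locating the signal.

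\begin{theorem}\label{th:subspace}
Assume \eqref{eq:regime} with $\gamma<1+\beta$. There is a prior on the distributions in $\cM_k$ with $q=k$, mean zero and identity covariance that has the following property. If $\Pi$ is the projection on the signal subspace and $\widehat\Pi$ is any projection computed from the data, then
\[
\E\tr(\widehat\Pi\,\Pi)\le\frac kp\,\E\tr\widehat\Pi+o(k).
\]
\end{theorem}

The first term on the right is what a uniformly random subspace of the same dimension achieves.

\section{Polynomial estimates of the dimension}\label{sec:poly}

The estimate in Theorem~\ref{th:exact} uses an exhaustive search. Low-degree polynomials are a standard proxy for efficient procedures \cite{KWB,SchrammWein}, and for them the steps continue past $n=pk$ up to $n=p^2$. This holds already in the set $\mathcal{I}_k\subset\cM_k$ of distributions with independent components, $\mu=0$ and orthogonal $A$. Let
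\[
b_0=\min_{\deg Q\le3}\E|g^4-Q(g)|,\qquad g\sim N(0,1),
\]
where the minimum is over polynomials $Q$. Numerically, $b_0$ is about $1.6$.

\begin{theorem}\label{th:poly}
Assume \eqref{eq:regime} with $\gamma<2$, let $b\le b_0$ and let $\ell=\lfloor\beta/(2-\gamma)\rfloor$. If $\hat q$ is a polynomial of degree $p^{o(1)}$ in the coordinates of $x_1,\dots,x_n$, then
\[
\sup_{\mathcal{I}_k}\frac{\{\E(\hat q-q)^2\}^{1/2}}{k}\ge\frac1{c_\ell+1}-o(1).
\]
If $\beta/(2-\gamma)$ is not an integer, the bound is attained by $(T_\ell+k)/(c_\ell+1)$ with $\widehat S$ replaced by $I_p$, which has degree $8\ell$.
\end{theorem}

\section{Final remarks}\label{sec:final}

The relative error is not monotone in the size of the signal. Let $n=p^{1.4}$. With $k=p^{0.3}$ the dimension can be found exactly. With $k=p^{0.5}$ no estimate improves asymptotically on the worst-case risk of the constant guess $k/2$. With $k=p^{0.8}$ the data are informative again, and the limiting risk is $(1-a^2/b^2)/2$.

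In \cite{NOTV} it is also assumed that $\E(u'z_1)^4\ne3$ for every unit vector $u$. Our upper bounds do not use this assumption. Theorems~\ref{th:minimax} and~\ref{th:subspace} remain true if it is added to the model, as noted in their proofs.

The results locate the transitions only up to factors $p^{o(1)}$. We do not determine the risk on the line $\gamma=1+\beta$ or at the jumps. The exact constant in the lower bound of Theorem~\ref{th:minimax} uses $L\to\infty$, at an arbitrarily slow rate. Theorem~\ref{th:poly} concerns polynomials, so it is evidence, and not a proof, that every efficient procedure fails to find $q$ when $1+\beta<\gamma<2$. All statements are asymptotic, and we make no claim about small samples.

\section{Appendix: Proofs}\label{sec:appendix}

\subsection{Preliminary lemmas}

The map $\cK_y$ is a self-adjoint linear operator on $\mathbb{R}^{p\times p}$ with symmetric values, and $\cK_{Bz+c}(M)=B\cK_z(B'MB)B'$. Norms of such operators refer to the Frobenius norm on matrices. If $\Cov(y)=\Sigma$ and $M,N$ are symmetric, then
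\begin{equation}\label{eq:cum}
\ip{\cK_y(M)}{N}=\Cov(y'My,y'Ny)-2\tr(M\Sigma N\Sigma)\qquad\text{for centered }y.
\end{equation}
Hence (A2) gives $\|\cK_z\|\le L^2+2$. We say that an operator $\cK$ is \emph{supported} by a projection $P$ if $\cK(M)=P\cK(PMP)P$ for all $M$. Fourth cumulants that involve a noise coordinate vanish, so $\cK_z$ is supported by the projection $P$ on the first $q$ coordinates.

\begin{lemma}\label{lem:kernel}
Let $y=Bz+c$ with $\|B\|\le2$. Then $\E Y(M)=\cK_y(M)$ and $\E\ip{Y(M)}{N}^2\lesssim\|M\|_F^2\|N\|_F^2$. Also $\E(v'Mv-\E v'Mv)^4\lesssim\|M\|_F^4$.
\end{lemma}

\begin{proof}
We may take $M$ and $N$ symmetric. The vectors $v$ and $w$ are independent and centered, with covariance $\Sigma=BB'$ and $\cK_v=\cK_w=\cK_y/2$. By \eqref{eq:cum},
\[
\E\ip{D_1}{M}\ip{D_1}{N}=\ip{\cK_y(M)}{N}+4\tr(M\Sigma N\Sigma),\qquad \E\ip{D_2}{M}\ip{D_2}{N}=4\tr(M\Sigma N\Sigma).
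\]
This proves unbiasedness. By (A2), $\E(u'z)^4\le(1+L)^2\|u\|^4$. For an independent copy $\tilde z$, therefore,
\[
\E(z'M\tilde z)^4\le(1+L)^2\,\E\|M\tilde z\|^4\le(1+L)^4\|M\|_F^4 .
\]
Each of $v'Mv-\E v'Mv$, $\ip{D_1}{M}$ and $\ip{D_2}{M}$ is a fixed linear combination of such bilinear forms and of centered quadratic forms, all with the matrix $B'MB$. Their fourth moments are thus $\lesssim\|M\|_F^4$. The Cauchy--Schwarz inequality gives the bound for $Y$.
\end{proof}

Call a random $p\times p$ matrix $Z$ \emph{$\tau$-small} if $\E Z=0$ and $\E\ip{Z}{N}^2\le\tau\|N\|_F^2$ for all $N$.

\begin{lemma}\label{lem:product}
A symmetric $\tau$-small $Z$ has $\|\E Z^2\|\le\tau p$. Let $Z_1,\dots,Z_m$ be independent and $\tau$-small, let $N_0,\dots,N_m$ be fixed, and put $X=N_0Z_1N_1\cdots Z_mN_m$. Then
\[
\max\left\{\E\|X\|_F^2,\ p\,\E(\tr X)^2\right\}\le(\tau p)^m\,\|N_m\|_F^2\prod_{j<m}\|N_j\|^2 .
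\]
\end{lemma}

\begin{proof}
Summing over coordinates gives $\E\|Zu\|^2\le\tau p\|u\|^2$. This proves the first claim and shows that $\E\|ZN\|_F^2\le\tau p\|N\|_F^2$. Conditioning successively gives the bound for $\|X\|_F$. Finally, $\E(\tr X)^2\le\tau\,\E\|N_1Z_2\cdots Z_mN_mN_0\|_F^2$, and the bound just proved applies to the right side.
\end{proof}

From now on $B=\widehat S^{-1/2}A$, so that the transformed observations have the form $y=Bz+c$. Write $B'B=I_p+E$. Then
\begin{equation}\label{eq:Ktilde}
\widetilde K:=\cK_y(I_p)=B\{K+\cK_z(E)\}B'.
\end{equation}

\begin{lemma}\label{lem:white}
If $\gamma>1$, then with probability tending to one uniformly over $\cM_p$,
\[
\|E\|\lesssim\sqrt{p/n},\qquad \|\cK_z(E)\|_F\lesssim p/\sqrt n,\qquad \|\cK_z(E)\|\lesssim\sqrt{p/n}+\sqrt q\,p/n .
\]
\end{lemma}

\begin{proof}
We have $\widehat S=A(I_p+W)A'$. Here $W$ is the average of $n_0$ independent copies of $vv'-I_p$, with $v=(z-\tilde z)/\sqrt2$. For independent centered symmetric $p\times p$ matrices, \cite[Theorem I]{Tropp} gives
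\[
\E\Big\|\sum_i X_i\Big\|^2\le C\log p\,\Big\|\sum_i\E X_i^2\Big\|+C\log^2p\ \E\max_i\|X_i\|^2
\]
with an absolute constant $C$. Take $X_i=v_iv_i'-I_p$ or $X_i=\cK_z(v_iv_i'-I_p)$. In both cases Lemmas~\ref{lem:kernel} and~\ref{lem:product} give $\|\E X_i^2\|\lesssim p$. Also $\|X_i\|\lesssim\|v_i\|^2+\sqrt p$ and $\E(\|v_i\|^2-p)^4\lesssim p^2$, so that $\E\max_i\|X_i\|^2\lesssim p^2+p\sqrt n$. By Markov's inequality, $\|W\|$ and $\|\cK_z(W)\|$ are $\lesssim\sqrt{p/n}$ with probability tending to one.

Now $E=(I_p+W)^{-1}-I_p=-W+W_2$, where $W_2=W^2(I_p+W)^{-1}$. This gives the first bound, and the second follows from $\|E\|_F\le\sqrt p\|E\|$. For the third, note that $\|\cK_z(W_2)\|\lesssim\|PW_2P\|_F\lesssim\sqrt q\,p/n$.
\end{proof}

In the next two subsections we condition on $\widehat S$ and assume that the bounds of Lemma~\ref{lem:white} hold.

\subsection{Proof of Theorem~\ref{th:statistic}}

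The case $\ell=0$ is trivial. If $\ell\ge1$, then $\gamma>1$. Put $\sigma=p/\sqrt n\ge1$ and fix $m$ with $2\le m\le2\ell$. By assumption, $\sigma^m/k$ is bounded by a negative power of $p$.

By Lemma~\ref{lem:kernel}, the matrices $\widehat K_j-\widetilde K$ are independent and $\tau$-small with $\tau p\lesssim\sigma^2$. By \eqref{eq:Ktilde}, $\|\widetilde K\|\lesssim\sigma$. Expanding the product writes $\tr(\widehat K_1\cdots\widehat K_m)-\tr\widetilde K^m$ as a sum of $2^m-1$ traces. Each has second moment $\lesssim\sigma^{2m}$, by Lemma~\ref{lem:product} and $\|N\|_F^2\le p\|N\|^2$. Thus
\begin{equation}\label{eq:var}
\E\big\{\tr(\widehat K_1\cdots\widehat K_m)-\tr\widetilde K^m\big\}^2=o(k^2).
\end{equation}

Next, $\tr\widetilde K^m=\tr K_*^m$ with $K_*=\{K+\cK_z(E)\}(I_p+E)$. In the Schatten $m$-norm, $\|K\|_{(m)}\le bq^{1/m}$ and
\[
\|K_*-K\|_{(m)}\le bq^{1/m}\|E\|+2\|\cK_z(E)\|_F=o\big((k+q)^{1/m}\big).
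\]
H\"older's inequality gives
\[
|\tr K_*^m-\tr K^m|\le m\|K_*-K\|_{(m)}\max\{\|K_*\|_{(m)},\|K\|_{(m)}\}^{m-1}=o(k+q).
\]
Together with \eqref{eq:var} this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

Put $c=(\gamma-1-\beta)/3$ and $\delta=p^{-c}$, so that $pk/n\lesssim\delta^3$. Write $\cK=\cK_y$. This operator has norm $\lesssim1$ and is supported by the projection $\Pi$ on the $q$-dimensional range $\mathcal S$ of $BP$. By \eqref{eq:Ktilde} and Lemma~\ref{lem:white}, $\widetilde K$ has $q$ singular values above $0.9a$.

Divide the quadruples into $\lceil\log^4p\rceil$ batches of equal size, and write $\bar Y(M)$ for the average of $Y(M)$ in a batch. Each batch is used at most once, and each statement below is conditional on the batches used earlier. By Lemma~\ref{lem:kernel}, $\bar Y(M)-\cK(M)$ is $\tau$-small with $\tau\lesssim\|M\|_F^2/n$.

\medskip\noindent\emph{Step 1: an estimate with $\|\widehat\cK-\cK\|\le\delta$.}
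We fit an operator to robust estimates on a net, as is done for independent components in \cite{AuddyYuan}. Let $\mathcal N$ be a $1/6$-net of the set of matrices with rank at most $2k$ and Frobenius norm at most one. Writing such a matrix as a product of $p\times2k$ and $2k\times p$ factors shows that we can take $\log|\mathcal N|=O(pk\log p)$.

Split one batch into $J=\lceil pk\log^2p\rceil$ equal groups. For $M,N\in\mathcal N$, let $\operatorname{med}(M,N)$ be the median of the group averages of $\ip{Y(M)}{N}$. Each average has variance $\lesssim\delta^3$, so it is within $\delta/3$ of $\ip{\cK(M)}{N}$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy except with probability at most $|\mathcal N|^2e^{-J/8}\to0$.

Let $\widehat\cK$ minimize $\max_{M,N\in\mathcal N}|\ip{\widehat\cK(M)}{N}-\operatorname{med}(M,N)|$ over the operators of norm at most $p$ that are supported by a projection of rank $k$. This set is compact and contains $\cK$. The difference $\widehat\cK-\cK$ is supported by a projection of rank at most $2k$, so its norm is attained at a pair of matrices of that rank. Hence
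\[
\|\widehat\cK-\cK\|\le\tfrac23\delta+\tfrac13\|\widehat\cK-\cK\|,
\]
which gives the claim.

\medskip\noindent\emph{Step 2: accessible matrices.}
Call a symmetric matrix $G$ with $\|G\|\le p$ \emph{accessible} if, from a bounded number of fresh batches, we can compute a symmetric $\widehat G$ such that $\widehat G-G$ is $\tau$-small with $\tau\lesssim k/n$. In particular $\tau p\le\delta^2$. We claim that $O(\log^3p)$ batches then give an estimate $G_0$ with $\|G_0-G\|\le\delta$, with probability tending to one.

We use the following result of Minsker \cite[Theorem 3.1 and Remark 2]{Minsker}. Given $s>0$ and $J$ independent copies of a symmetric $p\times p$ matrix $X$ with a known bound $\|\E X^2\|\le\sigma^2$, there is an estimate of $\E X$ whose error in operator norm exceeds $\sigma\sqrt{s/J}$ with probability at most $2pe^{-s/2}$.

Suppose that $\|G_0-G\|\le\eta$ with $\eta\ge\delta$. For $X=\widehat G-G_0$ we have $\|\E X^2\|\le\eta^2+\tau p\le(2\eta)^2$. With $J=\lceil\log^2p\rceil$ and $s=J/16$ we obtain a new estimate of $G$ with error at most $\eta/2$. Starting from $G_0=0$ and $\eta=p$, we reach $\delta$ after $O(\log p)$ repetitions.

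\medskip\noindent\emph{Step 3: a weight for the directions already found.}
Suppose that we have an accessible $G$ and a known number $r\le k$ such that
\begin{equation}\label{eq:state}
\text{the range of $G$ lies in $\mathcal S$, and at least $q-r$ singular values of $G$ are at least $a/4$.}
\end{equation}
This holds initially with $G=0$ and $r=k$. Compute $G_0$ as in Step 2. Let $\Gamma$ be the inverse of $G_0$ on the span of its eigenvectors with eigenvalues of modulus at least $a/5$, and zero on the orthogonal complement. Then $\|\Gamma\|\le5/a$, and Weyl's inequality gives
\begin{equation}\label{eq:rank}
q-r\le\rank\Gamma\le q .
\end{equation}
If $r<1$, we stop and output $\hat q=\rank\Gamma$, which equals $q$. Assume then that $r\ge1$. Put $m=\lceil2/c\rceil$ and
\[
F=I_p-(I_p-G\Gamma)^m,\qquad \Theta=(G_0-G)\Gamma .
\]
We have $\|\Theta\|\le5\delta/a\le1/2$. The matrix $G_0\Gamma$ is the projection on the range of $\Gamma$, and $G\Gamma=G_0\Gamma-\Theta$. Hence $\|G\Gamma\|$ and $\|I_p-G\Gamma\|$ are at most $3/2$. Moreover $\Gamma(I_p-G\Gamma)=\Gamma\Theta$ and $\Theta(I_p-G\Gamma)=\Theta^2$, so that
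\[
(I_p-F)G\Gamma=G\Gamma(I_p-G\Gamma)^m=G\Gamma\Theta^m .
\]
For $u$ in the range of $\Gamma$, the vector $G\Gamma u=u-\Theta u$ has norm at least $\|u\|/2$. These vectors form a subspace of $\mathcal S$, whose codimension in $\mathcal S$ is at most $r$ by \eqref{eq:rank}. On this subspace the norm of $I_p-F$ is at most $3(5\delta/a)^m\le1/p$. Since also $\|I_p-F\|\le2^m$, the matrix $M_*=(I_p-F)\Pi$ lies in the ball
\[
\mathcal B=\{M:\ \|M\|_F\le2^{m+1}\sqrt r\}.
\]
As $\Pi(F+M_*)\Pi=\Pi$, we have
\begin{equation}\label{eq:Mstar}
\cK(F+M_*)=\widetilde K .
\end{equation}

The matrix $F$ is unknown, but $\cK(F+M)$ is accessible for every given $M\in\mathcal B$. To see this, take independent copies $\widehat G_1,\dots,\widehat G_m$ of $\widehat G$ and put
\[
\widehat F=I_p-(I_p-\widehat G_1\Gamma)\cdots(I_p-\widehat G_m\Gamma).
\]
(Products of this kind are used to estimate inverse Hessians in \cite{Agarwal}.) The difference $\widehat F-F$ is a signed sum of $2^m-1$ products of the form in Lemma~\ref{lem:product}. In each, the fixed factors have bounded norms. The last of them begins with $\Gamma$ and so has rank at most $k$. The matrix $F$ also has bounded norm and rank at most $k$. Since $\tau p\le1$, Lemma~\ref{lem:product} gives $\E\|\widehat F\|_F^2=O(k)$. Its bound for traces, with the last factor multiplied by $N'$, shows that $\widehat F-F$ is $O(\tau)$-small. With one more batch,
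\[
\bar Y(\widehat F+M)-\cK(F+M)=\{\bar Y(\widehat F+M)-\cK(\widehat F+M)\}+\cK(\widehat F-F).
\]
Both terms are $\tau'$-small with $\tau'\lesssim k/n$. For the first, condition on $\widehat F$. For the second, use that $\cK$ is self-adjoint with norm $\lesssim1$. Finally $\|\cK(F+M)\|\lesssim\sqrt k$, so $\cK(F+M)$ is accessible.

\medskip\noindent\emph{Step 4: a weight for the missing directions.}
By Step 2, compute $G_1$ with $\|G_1-\cK(F)\|\le\delta$. Choose $\widehat M\in\mathcal B$ to maximize the number of singular values of $G_1+\widehat\cK(M)$ that exceed $a/2$. This number is lower semicontinuous in $M$, so the choice can be made in a fixed countable dense subset of $\mathcal B$.

For every $M\in\mathcal B$, Step 1 gives $\|(\widehat\cK-\cK)(M)\|_F\le2^{m+1}\delta\sqrt r$. Thus at most $r_1=100\cdot4^{m+1}\delta^2r/a^2$ singular values of this matrix exceed $a/10$. It follows that $G_1+\widehat\cK(M)$ and $\cK(F+M)$ differ by a matrix of norm at most $a/5$ plus a matrix of rank at most $r_1$.

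Apply Weyl's inequality for singular values twice. At $M=M_*$ it shows, by \eqref{eq:Mstar}, that the maximal number is at least $q-r_1$. At $M=\widehat M$ it then shows that $\cK(F+\widehat M)$ has at least $q-2r_1$ singular values above $0.3a$. This matrix is accessible, its range lies in $\mathcal S$, and $2r_1\le\delta r$. It therefore satisfies \eqref{eq:state} with $\delta r$ in place of $r$.

Repeat Steps 3 and 4. After at most $\lfloor1/c\rfloor+1$ rounds we have $r<1$. If one copy of $\widehat G$ takes $j$ batches in one round, it takes $mj+1$ in the next, so these numbers stay bounded. In all we use $O(\log^3p)$ batches, and the failure probabilities sum to $o(1)$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

Part (iii) follows from Theorem~\ref{th:statistic} and \eqref{eq:sandwich}. For the estimate, note that $|\tr f_\ell(K)+k-(c_\ell+1)q|\le k$ when $q\le k$, and that the truncated estimate has error at most $k$. For parts (i) and (ii) we need three lemmas. The first is the classical dual of Chebyshev's extremal problem.

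\begin{lemma}\label{lem:priors}
There are symmetric probability measures $\pi_0,\pi_1$ on $\{0\}\cup\{h:a\le|h|\le b\}$ with the same moments up to order $2\ell+1$, such that $\pi_0(\{0\})=1-\rho_\ell$ and $\pi_1(\{0\})=0$.
\end{lemma}

\begin{proof}
Let $a^2=t_0<\dots<t_\ell\le b^2$ be points at which $C_\ell((b^2+a^2-2t_j)/(b^2-a^2))=(-1)^j$. Lagrange interpolation gives $Q(0)=\sum_j\lambda_jQ(t_j)$ for $\deg Q\le\ell$, where $\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$ has the sign $(-1)^j$. Hence $\sum\lambda_j=1$ and $\sum|\lambda_j|=c_\ell$. The measures
\[
\frac2{c_\ell+1}\Big(\delta_0+\sum_{j\text{ odd}}|\lambda_j|\delta_{t_j}\Big)\qquad\text{and}\qquad\frac2{c_\ell+1}\sum_{j\text{ even}}\lambda_j\delta_{t_j}
\]
are therefore probability measures with the same first $\ell$ moments. Take them as the laws of $h^2$ under $\pi_0$ and $\pi_1$.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $\Pi$ be a uniformly distributed projection of rank $j$ in $\mathbb{R}^m$, and let $M$ be a fixed projection. For $0\le t\le m/4$,
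\[
\log\E\exp\{t\tr(M\Pi)\}\le\left(\frac tm+\frac{2t^2}{m^2}\right)j\tr M .
\]
\end{lemma}

\begin{proof}
Realize $\Pi$ as the projection on the range of an $m\times j$ standard Gaussian matrix $Z$. By symmetry $\E(ZZ'\mid\Pi)=m\Pi$. Jensen's inequality bounds the expectation by $\E\exp\{(t/m)\tr(Z'MZ)\}=(1-2t/m)^{-j\tr M/2}$. Now use $-\log(1-\xi)\le\xi+\xi^2$ for $0\le\xi\le1/2$.
\end{proof}

For a symmetric $H$ and $\varepsilon>0$ with $\varepsilon\|H\|<1$, let $\Prob_H$ be the law of
\[
x=(I_p+\varepsilon sH)^{1/2}g ,
\]
where $g\sim N_p(0,I_p)$ and the \emph{label} $s=\pm1$ is an independent fair sign. This is an NGCA distribution with identity covariance, and its signal subspace is the range of $H$. Conditioning on $s$ and using \eqref{eq:cum} gives
\begin{equation}\label{eq:mixture}
R-(p+2)I_p=\varepsilon^2\{\tr(H)H+2H^2\}.
\end{equation}
Conditioning on $s$ also shows that (A2) holds with $C+\varepsilon\|H\|_F$ in place of $L$, where $C$ is an absolute constant.

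Put $p_2=\lceil p/\log p\rceil$ and $p_1=p-p_2$. We may assume that $k\le p_1$. In part (i) this holds by assumption, and in part (ii) we can replace $k$ by $\min(k,p_1)=(1-o(1))k$. Fix $a<\bar a<\bar b<b$. Take $\pi_0,\pi_1$ from Lemma~\ref{lem:priors} for the interval $[\bar a,\bar b]$, and let $\bar\rho_\ell$ be the corresponding constant. Put
\[
k_0=\lceil k/L\rceil,\qquad\varepsilon^2=1/(k_0\bar a)\lesssim1/k .
\]
For $\iota=0,1$, define a prior by
\[
H=O\diag(h_1,\dots,h_{k-k_0},\underbrace{\bar a,\dots,\bar a}_{k_0},0,\dots,0)\,O',
\]
where $O$ is Haar orthogonal and the $h_j$ are drawn independently from $\pi_\iota$.

Under both priors, $\varepsilon^2\tr H=1+O_P(\sqrt k/k_0)\to1$ and $\varepsilon\|H\|_F=O(\sqrt L)$. By \eqref{eq:mixture}, $\Prob_H\in\cM_k$ with probability tending to one. Under the prior $\iota=1$ we have $q=k$, and under the prior $\iota=0$ we have $q=(\bar\rho_\ell+o_P(1))k$.

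\begin{lemma}\label{lem:tv}
If $\gamma<1+\beta$ and $\beta<(\ell+1)(2-\gamma)$, the total variation distance between the laws of the sample under the two priors tends to zero.
\end{lemma}

\begin{proof}
\emph{Step 1: one eigenvalue at a time.} Change the laws of the $h_j$ from $\pi_0$ to $\pi_1$ one by one. It suffices to show that each change costs $o(1/k)$ in total variation, uniformly in the values of the other eigenvalues, which we now fix.

Order the diagonal so that $h=h_j$ and $p_2-1$ of the fixed zeros come last. The matrix $O$ has the law of $O_0\diag(O_1,O_2)$, with independent Haar matrices of sizes $p$, $p_1$ and $p_2$. Removing the rotation $O_0$ from the data can only increase the distance. The sample then splits into blocks $X_1\in\mathbb{R}^{n\times p_1}$ and $X_2\in\mathbb{R}^{n\times p_2}$, which are independent given the labels $s=(s_1,\dots,s_n)$. Given $s$, $O_1$ and $O_2$, their rows have the laws
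\[
N(0,I_{p_1}+\varepsilon s_tH_1)\qquad\text{and}\qquad N(0,I_{p_2}+\varepsilon s_th\,uu'),\qquad t=1,\dots,n.
\]
Here $H_1$ is uniformly rotated, with rank at most $k$ and norm at most $b$, and $u$ is uniform on the unit sphere. The law of $X_1$ does not depend on $h$.

We shall use a Gaussian integral. If $M$ and $N$ are symmetric with norms below one, then the densities of $N(0,I+M)$ and $N(0,I+N)$ with respect to $N(0,I)$ have the inner product
\begin{equation}\label{eq:gauss}
\det(I-MN)^{-1/2}
\end{equation}
in $L^2(N(0,I))$.

\emph{Step 2: the first block says little about the labels.} Let $\Lambda_s$ be the density of $X_1$ given $s$ with respect to the standard Gaussian law, and let $\E_0$ denote expectation under that law. Let $\tilde H_1$ be an independent copy of $H_1$, and let $\Pi_1,\tilde\Pi_1$ be the projections on their ranges. For $i\ge1$ we have
\[
|\tr (H_1\tilde H_1)^i|\le b^{2i}\|\Pi_1\tilde\Pi_1\|_F^2=b^{2i}\tr(\Pi_1\tilde\Pi_1).
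\]
Expand the logarithm of the determinant in \eqref{eq:gauss} and apply Lemma~\ref{lem:haar}. This gives
\[
\E_0\Lambda_s^2=\E\det(I-\varepsilon^2H_1\tilde H_1)^{-n/2}\le\E\exp\{n\varepsilon^2b^2\tr(\Pi_1\tilde\Pi_1)\}\le e^{\omega},\qquad
\omega=\frac{3n\varepsilon^2b^2k^2}{p}\lesssim\frac{nk}p .
\]
The lemma applies because $\gamma<1+\beta$ implies $n\varepsilon^2b^2\le p_1/4$.

Let $\bar\Lambda$ be the average of $\Lambda_s$ over $s$. Given $X_1$, the labels have the density $\nu(s)=\Lambda_s/\bar\Lambda$ with respect to the uniform law on $\{-1,1\}^n$. Norms of $\nu$ refer to this uniform law. For $0\le\theta\le1/2$, H\"older's inequality gives
\begin{equation}\label{eq:posterior}
\E\|\nu\|_2^{2\theta}=\E_0\Big[\bar\Lambda^{1-2\theta}\Big(2^{-n}\sum_s\Lambda_s^2\Big)^{\theta}\Big]\le e^{\theta\omega}.
\end{equation}

Let $s$ and $\tilde s$ be independent draws from $\nu$ given $X_1$, and define for $|\xi|<1$
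\[
\Phi(\xi)=\E\prod_{t=1}^n(1-\xi s_t\tilde s_t)^{-1/2}=\sum_{i\ge0}\phi_i\xi^i .
\]
Let $\alpha_0$ and $\alpha_1$ be the even and odd parts of $(1-\xi)^{-1/2}$. For $U\subset\{1,\dots,n\}$, let $\hat\nu(U)$ be the mean of $\prod_{t\in U}s_t$ under $\nu$. Then
\[
\Phi(\xi)=\sum_U\alpha_0(\xi)^{n-|U|}\alpha_1(\xi)^{|U|}\,\E\hat\nu(U)^2 ,
\]
and so all $\phi_i\ge0$. For $0\le\xi\le1/4$ we have $\alpha_0\le1+\xi^2$ and $\alpha_1\le\xi$.

The Bonami--Beckner inequality \cite[Chapter 9]{ODonnell} states that $\sum_U\xi^{|U|}\hat\nu(U)^2\le\|\nu\|_{1+\xi}^2$ for $0\le\xi\le1$. (It is used in a similar way to limit what a short message reveals about parities in \cite{Gavinsky}.) By Jensen's inequality under $\nu$, $1\le\|\nu\|_{1+\xi}^{1+\xi}\le\|\nu\|_2^{2\xi}$, and hence $\|\nu\|_{1+\xi}^2\le\|\nu\|_2^{4\xi}$. With \eqref{eq:posterior} we obtain
\[
\Phi(\xi)\le\exp(n\xi^2+2\omega\xi),\qquad0\le\xi\le1/4 .
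\]
The choice $\xi=1/(4+\sqrt n+\omega)$ gives the first of the two bounds
\begin{equation}\label{eq:coef}
\phi_i\le e^3(4+\sqrt n+\omega)^i,\qquad\phi_i\le(n/2)_i/i! ,
\end{equation}
where $(\cdot)_i$ is the rising factorial. The second follows by comparing coefficients with those of $(1-\xi)^{-n/2}$.

\emph{Step 3: the cost of one change.} Let $\mathbb Q$ be the law of $(X_1,X_2)$ when $h=0$, and let $\Psi_h$ be the density with respect to $\mathbb Q$ for a general $h$. Thus $\Psi_h$ is the Gaussian likelihood ratio of $X_2$, averaged over $u$ and over $s\sim\nu$. By \eqref{eq:gauss},
\[
\E_{\mathbb Q}\Psi_h\Psi_{\tilde h}=\E\,\Phi\big(\varepsilon^2h\tilde h(u'\tilde u)^2\big),
\]
where $\tilde u$ is an independent copy of $u$. Put
\begin{equation}\label{eq:sphere}
\Delta_i=\int h^i\,d(\pi_1-\pi_0),\qquad w_i=\E(u'\tilde u)^{2i}=\frac{(1/2)_i}{(p_2/2)_i}\le\Big(\frac{2i}{p_2}\Big)^i .
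\end{equation}
Then $\Delta_i=0$ for $i\le2\ell+1$, and $|\Delta_i|\le2b^i$. The squared total variation cost of the change is at most
\[
\E_{\mathbb Q}\Big\{\int\Psi_h\,d(\pi_1-\pi_0)\Big\}^2=\sum_{i\ge2\ell+2}\Delta_i^2\,\varepsilon^{2i}\phi_iw_i .
\]
By the second bound in \eqref{eq:coef}, the $i$th term is at most $4\{b^2\varepsilon^2(1+n/p_2)\}^i$. The quantity in braces is $\lesssim1/k+n/(pk)$, which is bounded by a negative power of $p$. The terms beyond some fixed index therefore sum to at most $p^{-4}$. By the first bound in \eqref{eq:coef}, each of the remaining terms is $\lesssim\zeta^i$, where
\[
\zeta=\frac n{p^2}+\frac{\sqrt n}{pk}\le1 .
\]
One change thus costs $\lesssim\zeta^{\ell+1}+p^{-2}$. This is $o(1/k)$, since $\beta<(\ell+1)(2-\gamma)$ and $\gamma<2$.
\end{proof}

For part (i), choose $\bar a$ and $\bar b$ so that $\bar\rho_\ell<\rho$. The two priors then concentrate on $H_0$ and $H_1$, and Lemma~\ref{lem:tv} gives the claim. For part (ii) we may assume $0\le\hat q\le k$, so that events of vanishing probability contribute $o(k)$. By Lemma~\ref{lem:tv} and the triangle inequality, the two Bayes risks sum to at least $(1-\bar\rho_\ell-o(1))k$. Let $\bar a\to a$ and $\bar b\to b$, and note that $(1-\rho_\ell)/2=1/(c_\ell+1)$.

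To meet the additional assumption of \cite{NOTV}, add $p^{-10}s^*\Pi$ to the conditional covariance $I_p+\varepsilon sH$. Here $s^*$ is another independent fair sign and $\Pi$ is the projection on the range of $H$. Then $\E(u'x)^4>3$ for every unit vector $u$ in that range. The FOBI eigenvalues and the constant in (A2) change by $o(1)$, and so does the law of the sample in total variation. \qed

\subsection{Proof of Theorem~\ref{th:subspace}}

Take $\Prob_H$ with $H=\Pi$ a uniformly distributed projection of rank $k$, and $\varepsilon^2=a/(k+2)$. By \eqref{eq:mixture}, $R-(p+2)I_p=a\Pi$, so $\Prob_\Pi\in\cM_k$. All directions in the signal subspace have fourth moment above $3$. By convexity, the Kullback--Leibler divergence of $\Prob_\Pi$ from $N_p(0,I_p)$ is at most $-(k/4)\log(1-\varepsilon^2)\le a/2$.

Put $V=\tr(\widehat\Pi\Pi)-(k/p)\tr\widehat\Pi$. If the data were standard Gaussian and independent of $\Pi$, Lemma~\ref{lem:haar} would give $\log\E e^{tV}\le2t^2k/p$ for $0\le t\le p/4$. Under the actual law, the variational formula for the divergence therefore gives
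\[
t\,\E V\le na/2+2t^2k/p .
\]
Take $t=\sqrt{np/k}=o(p)$. Then $\E V\le(a/2+2)\sqrt{nk/p}=o(k)$. \qed

\subsection{Proof of Theorem~\ref{th:poly}}

When $\widehat S$ is replaced by $I_p$ and $A$ is orthogonal, we have $E=0$. The last claim then follows from \eqref{eq:var} and \eqref{eq:sandwich}.

For the lower bound we may again assume $k\le p_1$. We may also assume that $\E(\hat q-q)^2\le k^2$ on $\mathcal I_k$, since otherwise there is nothing to prove. Then $\E\hat q^2\le4k^2$ on $\mathcal I_k$.

By the Hahn--Banach theorem there is a function $\psi$ with $|\psi|\le1/b_0$ and $\E\psi(g)g^4=1$ that is orthogonal under $N(0,1)$ to all polynomials of degree at most three. For $|h|\le b$, the function $1+h\psi$ is a probability density with respect to $N(0,1)$ and is bounded by $2$. The resulting law has mean zero, variance one and excess kurtosis $h$. Let the first $k$ components of $z$ be independent with such laws, where $h_1,\dots,h_k$ are drawn independently from $\pi_\iota$ of Lemma~\ref{lem:priors}. Let the other components be Gaussian, and let $A$ be Haar orthogonal. The eigenvalues of $K$ are the $h_j$ and zeros, so these distributions all belong to $\mathcal I_k$.

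Change the laws of the $h_j$ one at a time, and split $A$ and the sample as in Step 1 of Lemma~\ref{lem:tv}. Given $O_0$, $X_1$ and the other $h_i$, the estimate $\hat q$ is a polynomial in $X_2$ of degree at most $D=p^{o(1)}$. The change alters its conditional mean by its inner product, under the standard Gaussian law, with
\[
\Psi=\sum_{U\subset\{1,\dots,n\}}\Delta_{|U|}\ \E_u\prod_{t\in U}\psi(u'X_{2,t}).
\]
Here $X_{2,t}$ are the rows of $X_2$, and $\Delta_i$ is as in \eqref{eq:sphere}.

We bound the projection $\Psi^{\le D}$ of $\Psi$ on the polynomials of degree at most $D$ by the Hermite calculation of \cite{MaoWein}. Write $\psi=\sum_{j\ge4}\psi_j\mathrm{He}_j$ in orthonormal Hermite polynomials. For $g\sim N_{p_2}(0,I)$, the expectation of $\mathrm{He}_i(u'g)\mathrm{He}_j(\tilde u'g)$ is $(u'\tilde u)^j$ if $i=j$ and zero otherwise. Since $b^2\sum\psi_j^2\le1$,
\begin{align*}
\|\Psi^{\le D}\|_2^2&=\sum_i\binom ni\Delta_i^2\sum_{j_1+\dots+j_i\le D}\psi_{j_1}^2\cdots\psi_{j_i}^2\,\E(u'\tilde u)^{j_1+\dots+j_i}\\
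&\le4\sum_{2\ell+2\le i\le D/4}n^iw_{2i}\le8\Big(\frac{nD^2}{p_2^2}\Big)^{2\ell+2}.
\end{align*}
The law under which $X_2$ is standard Gaussian corresponds to $h_j=0$. It is a mixture of members of $\mathcal I_k$, so $\E\hat q^2\le4k^2$ under it. By the Cauchy--Schwarz inequality, one change alters $\E\hat q$ by $\lesssim k(n/p^2)^{\ell+1}$. This is $o(1)$, because $\beta<(\ell+1)(2-\gamma)$.

The means of $\hat q$ under the two priors thus differ by $o(k)$, while the means of $q$ differ by $(1-\rho_\ell)k=2k/(c_\ell+1)$. Under one of the priors, $|\E(\hat q-q)|\ge k/(c_\ell+1)-o(k)$, and the claim follows. \qed

\end{document}
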